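# Reversal of Evolution Strategies on an Almost Linear Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $(1,\lambda)$-Evolution Strategy with resampling and constant step-size is known to improve a linear function at constant speed under a linear constraint, for every constraint angle $\theta\in(0,\pi/2)$. We ask how far the constraint may deviate from a hyperplane, measuring the deviation $\varepsilon$ along the gradient in units of the step-size. We prove that progress at linear speed persists on every measurable feasible set with $\varepsilon\le c\sqrt{\tan\theta/\lambda}$. When $\lambda\tan\theta$ is below an absolute constant, this order is optimal: an analytic corrugation of amplitude $C\sqrt{\tan\theta/\lambda}$ makes the objective *deteriorate* at constant speed, almost surely. Both constants are independent of $\theta$, $\lambda$ and the dimension. From dimension three on, the example has no local optimum. Finally, for every $\theta$ and $\lambda$, we construct a disconnected feasible set of finite deviation that reverses the algorithm.

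## I. Introduction

Evolution Strategies (ES) search by sampling points around a parent and ranking them. A simple way to handle constraints is to draw each sample again until it is feasible. The basic test problem for this method is a linear function under one linear constraint. It stands for a constraint that looks flat at the scale of the step-size.

Arnold [1] studied this problem through a steady state model. Chotard, Auger and Hansen [2] then proved that, with constant step-size, the distance to the constraint is a geometrically ergodic Markov chain. They deduced that the objective improves at constant speed for every constraint angle $\theta\in(0,\pi/2)$ and population size $\lambda\ge2$ [2, Theorem 1]. Chotard and Holeňa [3] gave an almost sure version and treated non-Gaussian steps, and [4] added step-size adaptation. These results concern an exact hyperplane. The failures reported in [1], [4], like those of the elitist ES in [5], are due to a collapsing step-size.

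Here we determine how flat the constraint has to be. We let it deviate from the hyperplane by at most $\varepsilon$ step-sizes, keep the step-size constant, and obtain three results.

- Progress at linear speed persists whenever $\varepsilon\le c\sqrt{\tan\theta/\lambda}$, with no convexity, regularity or periodicity assumption (Theorem 1).
- For $\lambda\tan\theta\le c$, this bound is optimal up to an absolute factor. Beyond it, the algorithm can move downhill forever at constant speed (Theorem 2).
- For no angle and no population size does the theorem of [2] extend to all bounded deviations (Theorem 3).

To our knowledge, neither the reversal nor such a tolerance bound was known. The reversal is a ratchet effect, a mechanism familiar in physics [6]. Motion against selection has also been described for populations in fluctuating environments [7], whereas our problem is static. We take the exponential drift function from [2]. Our use of entropy growth to control the regularity of a random walk goes back to Nash [8] and is close in spirit to [9].

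Section II defines the setting and Section III studies one iteration. Sections IV, V and VI prove the three theorems, which are discussed in Section VII.

### Notations

We write $\varphi$ for the standard normal density in any dimension and $\Phi$ for the univariate distribution function. The function $h=\varphi/\Phi$ is positive and decreasing. On $[-1,\infty)$ it is bounded and Lipschitz, and $\delta h(\delta)$ is bounded. The vectors $Z,Z'$ are independent and standard normal in $\mathbb R^{n-1}$, and $GB(y)=\mathbf E B(y+Z)$. We set $(A\otimes B)(\delta,y)=A(\delta)B(y)$.

Unless stated otherwise, the constants $c,C>0$, $\rho\in(0,1)$ and those in $O(\cdot)$ are absolute. They may change from line to line.

We use two standard facts. A sequence bounded in $L^2$ is almost surely $o(t)$. An adapted sequence with increments bounded in $L^2$ differs from the sum of its conditional mean increments by $o(t)$, almost surely. We call the latter the martingale law of large numbers (LLN).

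## II. Algorithm and problem

### A. The $(1,\lambda)$-ES with constant step-size

Let $n\ge2$, $\lambda\ge2$, and let $D\subset\mathbb R^n$ be a Borel feasible set. We take the step-size as the unit of length. Given $X_t\in D$, the algorithm draws $\lambda$ independent points from $\mathcal N(X_t,\mathrm{Id}_n)$ conditioned on $D$. The point with the largest value of $f$ becomes $X_{t+1}$.

We say that the ES *progresses* if $\liminf f(X_t)/t>0$ almost surely from every $X_0\in D$. It *regresses* if $\limsup f(X_t)/t<0$ almost surely from every $X_0\in D$.

### B. Linear function with an almost linear constraint

Write $x=(x_1,y)$ with $y\in\mathbb R^{n-1}$. We call $x_1$ the height and $y$ the lateral position. For $\theta\in(0,\pi/2)$ set
$$f(x)=x_1,\qquad \gamma=\tan\theta,\qquad \delta(x)=\gamma y_1-x_1 .$$
Up to a reflection, the feasible set of [2] is $D_0=\{\delta\ge0\}$. We call $D$ *$\varepsilon$-flat* if
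$$\{\delta\ge\varepsilon\}\subset D\subset\{\delta\ge-\varepsilon\}.$$
We mostly use the coordinates $(\delta,y)$, in which $D$ is denoted $S$ and $X_t$ is denoted $(\delta_t,Y_t)$. In general $(\delta_t)$ alone is not a Markov chain. The objective is
$$f(X_t)=\gamma Y_{t,1}-\delta_t. \tag{1}$$
Our small parameter is
$$\eta=\lambda(\varepsilon+\gamma).$$

## III. Preliminary results

In this section $D$ is $\varepsilon$-flat and $\eta\le\eta_0$, where $\eta_0\le 1$ is a sufficiently small absolute constant. Kernels are defined for all $\delta\ge-1$. We set $V(\delta)=e^\delta$ and $\|A\|_V=\sup|A|/V$.

### A. Transition kernel

Fix a parent $(\delta,y)$. A step $(\delta+u,z)\in\mathbb R\times\mathbb R^{n-1}$ leads to the state $(s,y+z)$ with $s=\gamma z_1-u$. The probability that one draw is feasible and has a vertical step at most $\delta+u$ is
$$F(u)=\mathbf E\int_{\gamma Z_1-u}^{\infty}\mathbf 1_S(s,y+Z)\,\varphi(\delta+\gamma Z_1-s)\,ds .$$
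An offspring is selected when the other $\lambda-1$ are lower, as in [2, Lemma 3]. The transition operator is therefore
$$PA(\delta,y)=\mathbf E\int\mathbf 1_S(s,y+Z)\,k(\gamma Z_1-s)\,A(s,y+Z)\,ds,\qquad k(u)=\lambda\varphi(\delta+u)\frac{F(u)^{\lambda-1}}{F(\infty)^\lambda}. \tag{2}$$

Let $\tilde F,\tilde k,\tilde P$ be given by these formulas with the same $S$ and with $\gamma=0$. Let $F_0,k_0,P_0$ correspond to $\gamma=0$ and $S=\{s\ge0\}$. Then $F_0(u)=\Phi(\delta+\min(u,0))$ and $k_0(0)=\lambda h(\delta)$.

**Lemma 1.** *The functions $k,\tilde k,k_0$ are bounded by $C\lambda$ and are $C\lambda^2$-Lipschitz. Moreover*
$$\|k-\tilde k\|_\infty\le C\lambda^2\gamma,\qquad \|\tilde k-k_0\|_\infty\le C\lambda^2\varepsilon,$$
$$\|(P-\tilde P)A\|_V\le C\lambda\gamma\|A\|_V,\qquad \|(\tilde P-P_0)A\|_V\le C\lambda\varepsilon\|A\|_V .$$

The proof is in the appendix.

### B. Stability of the reference chain

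We have $P_0=K\otimes G$. Here $K(\delta,\cdot)$ is the law of the minimum of $\lambda$ independent $\mathcal N(\delta,1)$ variables, each conditioned to be nonnegative.

To get estimates uniform in $\lambda$ we use Harris' theorem in the following form [10, Theorems 1.2 and 1.3]. Suppose a kernel $Q$ satisfies $QV\le aV+b$ with $a<1$. Suppose also that $Q(x,\cdot)\ge\alpha\nu$ on $\{V\le R\}$, for a probability $\nu$, some $\alpha>0$ and some $R>2b/(1-a)$. Then $Q$ has a unique invariant probability $\pi$, it integrates $V$, and
$$\|Q^jA-\pi(A)\|_{1+V}\le C\rho^j\|A\|_{1+V},$$
where $C,\rho$ depend only on $a,b,R,\alpha$. In our setting $V\ge1/e$, so the weights $V$ and $1+V$ are equivalent.

**Lemma 2.** *We have $KV\le0.9V+C$. The kernel $K$ has an invariant probability $\pi$, depending only on $\lambda$, such that*
$$\|K^jA-\pi(A)\|_V\le C\rho^j\|A\|_V,\qquad c\le\pi(h)\le C,\qquad c\le\pi(h^2)\le C .$$
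*Furthermore, $K$ does not increase Lipschitz constants.*

*Proof.* Keep only two of the $\lambda$ variables. With $\xi,\xi'$ independent standard normal variables,
$$\frac{KV}{V}(\delta)\le\frac{\mathbf Ee^{-\max(\xi,\xi')}}{\Phi(\delta)^2}=\frac{2\sqrt e\,\Phi(-1/\sqrt2)}{\Phi(\delta)^2}\le\frac{0.8}{\Phi(\delta)^2}.$$
This is bounded on $[-1,\infty)$ and below $0.9$ for $\delta\ge2$, which gives the drift inequality.

For $\delta\in[-1,r]$ and $s\in[0,1/\lambda]$, the density of $K(\delta,\cdot)$ at $s$ is
$$\lambda h(\delta-s)\big(\Phi(\delta-s)/\Phi(\delta)\big)^\lambda\ge\lambda h(r)e^{-h(-2)} .$$
So Harris' theorem applies with $\nu$ uniform on $[0,1/\lambda]$ and with constants independent of $\lambda$. The drift inequality gives $\pi(V)\le C$. Hence $\pi$ gives mass at least $1/2$ to a fixed compact interval, and the bounds on $\pi(h)$ and $\pi(h^2)$ follow.

Finally, a step of $K$ can be written $\delta\mapsto\delta-N$, where $N=\Phi^{-1}(U\Phi(\delta))\le\delta$ and $U$ is the maximum of $\lambda$ independent uniform variables. For fixed $U$ this map has derivative $1-h(\delta)/h(N)\in[0,1]$. ∎

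Put $W=\sqrt V$. For $\eta_0$ small, Lemmas 1 and 2 and Jensen's inequality give
$$PV\le0.95V+C,\qquad PW\le0.98W+C. \tag{3}$$
Thus $W(\delta_t)$ and $\delta_t$ are bounded in $L^2$, and both are almost surely $o(t)$.

### C. Lateral step

Define
$$m(y)=\int\big(\mathbf 1_S(s,y)-\mathbf 1_{s\ge0}\big)\,ds,\qquad \psi(y)=\mathbf E[Z_1m(y+Z)]=\partial_1Gm(y).$$
Both functions are bounded by $\varepsilon$ in absolute value. Let $\varphi(z)q(z)$ be the density of $Y_{t+1}-Y_t$ given the parent $(\delta,y)$. The lateral drift is $b(\delta,y)=\mathbf E[Z_1q(Z)]$.

**Lemma 3.** *We have $q>0$, $|q(z)-1|\le C\eta(1+|z_1|)$, and*
$$b(\delta,y)=\lambda h(\delta)\big(\gamma+\psi(y)\big)+O(\eta^2).$$

*Proof.* Positivity follows from $k>0$. By (2),
$$q(z)=\int_{-\infty}^0k+\int_0^{\gamma z_1}k+\int_{-\varepsilon}^{\varepsilon}\big(\mathbf 1_S(s,y+z)-\mathbf 1_{s\ge0}\big)k(\gamma z_1-s)\,ds. \tag{4}$$
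The first term does not depend on $z$, and the other two are $O(\eta(1+|z_1|))$. As $\mathbf Eq(Z)=1$, the bound on $q-1$ follows.

By Lemma 1, the last two terms sum to $k(0)(\gamma z_1+m(y+z))+O(\eta^2(1+z_1^2))$, and $k(0)=\lambda h(\delta)+O(\lambda\eta)$. Multiply by $z_1\varphi(z)$ and integrate. ∎

## IV. Small deviation case

In Lemma 3 the term $\psi$ can be of order $\varepsilon$, so the drift can point the wrong way as soon as $\varepsilon\gg\gamma$. We show that its time average is of second order on every feasible set. The first step separates $\delta_t$ from $Y_t$.

**Lemma 4.** *If $D$ is $\varepsilon$-flat and $\eta\le\eta_0$, then for every bounded $B$,*
$$\sum_{t<T}\big|\mathbf E[(h(\delta_t)-\pi(h))B(Y_t)]\big|\le C\|B\|_\infty\big(\eta T+W(\delta_0)\big).$$

*Proof.* Assume $\|B\|_\infty=1$ and put $A=(h-\pi(h))\otimes B$. By Lemma 2, $\|P_0^jA\|_V\le C\rho^j$. Now use
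$$P^t=P_0^t+\sum_{j<t}P^{t-1-j}(P-P_0)P_0^j .$$
With Lemma 1 and (3), this gives $|P^tA|\le C\eta+C\rho^tV$. Since also $|P^tA|\le C$, and $\min(1,r)\le\sqrt r$, we get $|P^tA|\le C\eta+C\rho^{t/2}W$. Sum over $t$. ∎

The second step uses entropy, because an arbitrary set $D$ provides no stationary distribution to average over.

**Lemma 5.** *If $D$ is $\varepsilon$-flat and $\eta\le\eta_0$, then for every starting point and $T\ge2$,*
$$\sum_{t<T}|\mathbf E\psi(Y_t)|\le C\varepsilon\big(\eta T+\sqrt{nT\ln T}\big).$$

*Proof.* By Lemma 3, for $t\ge1$ the vector $Y_t$ has a density $p_t$ with $0<p_t\le C$, and $\mathbf E\|Y_t-Y_0\|^2\le Cnt^2$. Gaussian laws maximize entropy for a given second moment. So $H_t=-\int p_t\ln p_t$ satisfies
$$-C\le H_t\le Cn\ln(2t).$$

Consider the two probability densities
$$\Pi(y,z)=p_t(y)\varphi(z),\qquad \Pi'(y,z)=p_{t+1}(y+z)\varphi(z).$$
Put $r=\sqrt{\Pi'/\Pi}-1$ and $\Delta_t^2=\int r^2\Pi$. From $\int(1+r)^2\Pi=1$ we get $\int r\Pi=-\Delta_t^2/2$.

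The pair $(Y_t,Y_{t+1}-Y_t)$ has density $q_t\Pi$, where $q_t$ is the conditional expectation of $q$ given $Y_t$. Hence $|q_t-1|\le C\eta(1+|z_1|)$. By $\ln(1+r)\le r$ and the Cauchy–Schwarz inequality,
$$\tfrac12(H_t-H_{t+1})=\int\ln(1+r)\,q_t\Pi\le\int r\Pi+\int r(q_t-1)\Pi\le-\tfrac12\Delta_t^2+C\eta\Delta_t .$$
It follows that $\Delta_t^2\le2(H_{t+1}-H_t)+C\eta^2$, and so
$$\sum_{1\le t<T}\Delta_t^2\le C(\eta^2T+n\ln T). \tag{5}$$

Under $\Pi'$ the vectors $y+z$ and $z$ are independent, so $z_1m(y+z)$ has mean zero. Therefore
$$|\mathbf E\psi(Y_t)|=\Big|\int z_1m(y+z)(\Pi-\Pi')\Big|\le\varepsilon\Delta_t\,\big\|z_1(\sqrt\Pi+\sqrt{\Pi'})\big\|_2\le2\varepsilon\Delta_t .$$
Sum this using (5) and the Cauchy–Schwarz inequality. The term $t=0$ is at most $\varepsilon$. ∎

**Proposition 1.** *If $D$ is $\varepsilon$-flat and $\eta\le\eta_0$, then almost surely the lower and upper limits of $f(X_t)/t$ lie within $C\gamma\eta^2$ of $\lambda\pi(h)\gamma^2$.*

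*Proof.* Put $v_0=\lambda\pi(h)\gamma$. By Lemma 3,
$$b=v_0+\lambda\pi(h)\psi+\lambda(h-\pi(h))\otimes(\gamma+\psi)+O(\eta^2).$$
Fix $T\ge3$ so large that $n\ln T\le\eta^2T$ and, by (3), $P^TW\le W/2+C$. Lemmas 4 and 5 give, for every starting point,
$$\big|\mathbf E[Y_{T,1}-Y_{0,1}]-Tv_0\big|\le C_1\big(\eta^2T+W(\delta_0)\big)$$
with $C_1$ absolute.

Over each block of $T$ iterations, the conditional mean increment of $Y_{t,1}-2C_1W(\delta_t)$ is thus at least $T(v_0-C\eta^2)$. That of $Y_{t,1}+2C_1W(\delta_t)$ is at most $T(v_0+C\eta^2)$. All increments are bounded in $L^2$, so the martingale LLN applies along the blocks. The displacement within a block, $W(\delta_t)$ and $\delta_t$ are all $o(t)$. We conclude with (1). ∎

For larger angles a direct argument is enough.

**Proposition 2.** *If $D$ is $\varepsilon$-flat with $\varepsilon\le\gamma/2$, the ES progresses. No condition on $\eta$ is needed.*

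*Proof.* Constants in this proof may depend on $\theta$ and $\lambda$. A draw is feasible with probability at least $\Phi((\delta-\varepsilon)\cos\theta)\ge\Phi(-1)$. The selected step therefore has a density at most $C\varphi$. As $\delta\to\infty$, its law converges in total variation to that of the unconstrained selected step, uniformly in $y$.

Consequently the mean increment of $\delta_t$ is bounded, and is at most $-c$ above some level $\delta_*$. For small $\alpha>0$ the function $e^{\alpha\delta}$ then satisfies a geometric drift inequality. This gives $\delta_t=o(t)$ almost surely.

Condition on the selected vertical step being $\delta+u$. By (2), the lateral step is then standard normal conditioned on a set $A$ with
$$\{z_1\ge u/\gamma+\tfrac12\}\subset A\subset\{z_1\ge u/\gamma-\tfrac12\}.$$
Among such sets, $\mathbf E[Z_1\mathbf 1_A(Z)]$ is smallest when $A$ contains exactly those points of the intermediate strip with $z_1<0$. Distinguishing $|u|/\gamma\ge1/2$ from $|u|/\gamma<1/2$, we find
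$$\mathbf E[Z_1\mid Z\in A]\ge\min\big\{\varphi(|u|/\gamma+\tfrac12),\ 2\varphi(1)-\varphi(0)\big\}>0 .$$
Hence $b\ge0$ everywhere. By the density bound, $b\ge c$ on $\{\delta\le\delta_*\}$.

For small $\beta>0$, the mean increment of $Y_{t,1}-\beta\delta_t$ is thus bounded below by a positive constant. Apply the martingale LLN and (1). ∎

**Theorem 1.** *There is an absolute constant $c_0>0$ such that, for all $n\ge2$, $\lambda\ge2$ and $\theta\in(0,\pi/2)$, the ES progresses on every $\varepsilon$-flat set with*
$$\varepsilon\le\max\big\{c_0\sqrt{\gamma/\lambda},\ \gamma/2\big\}.$$

*Proof.* By Proposition 2 we may assume $\gamma<2\varepsilon$ and $\lambda\varepsilon^2\le c_0^2\gamma$. Then $\eta\le3\lambda\varepsilon\le6c_0^2$ and $\eta^2\le9c_0^2\lambda\gamma$. For $c_0$ small, Proposition 1 and Lemma 2 give $\liminf f(X_t)/t\ge c\lambda\gamma^2$. ∎

## V. Periodic constraint case

We now compute the second order term that Proposition 1 only bounds. Let $w:\mathbb R\to[-1,1]$ be Borel with period $L$, and let $\omega\in\mathbb R^{n-1}$ be a unit vector. Consider the $\varepsilon$-flat set
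$$D=\{x:\ x_1\le\gamma y_1+\varepsilon w(\omega\cdot y)\}. \tag{6}$$
Here $m(y)=\varepsilon w(\omega\cdot y)$ and $S=\{s\ge-m(y)\}$. Let $\Theta(r)=r|r|$. With $\xi,\xi'$ independent standard normal variables, define
$$J(w)=\frac1L\int_0^L\mathbf E\big[\xi\,\Theta\big(w(r+\xi)-w(r+\xi')\big)\big]\,dr .$$

**Proposition 3.** *On the set (6), if $\eta\le\eta_0$, then $f(X_t)/t$ converges almost surely to a constant $v$ independent of $X_0$, and*
$$\frac v\gamma=\lambda\pi(h)\,\gamma-\frac{\lambda(\lambda-1)}4\,\pi(h^2)\,\omega_1J(w)\,\varepsilon^2+O(\eta^3+\eta\lambda\gamma). \tag{7}$$
*The implied constant depends only on $L$.*

*Proof.* Constants in this proof may depend on $L$. We write $\langle\cdot\rangle$ for the average over a period.

*Step 1: stationary distribution.* The pair $(\delta_t,\omega\cdot Y_t\bmod L)$ is a Markov chain and satisfies (3). On each sublevel set of $V$, the function $k$ is bounded below on compact sets, uniformly in the parent. By (2), the kernel there dominates a multiple of the uniform law on $[\varepsilon,1]\times\mathbb R/L\mathbb Z$.

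Harris' theorem gives an invariant probability $\mu$ and convergence to it from every state, so the chain is positive Harris recurrent. By (3), $\mu(V)\le C$. For such a chain, time averages of a bounded function converge almost surely to its $\mu$-mean [11, Theorem 17.0.1]. With the martingale LLN and (1), we obtain $v=\gamma\mu(b)$.

On the same state space, $P_0$ has the invariant probability $\mu_0=\pi\otimes\text{uniform}$. The wrapped normal density is bounded below, so Harris' theorem applies to $P_0$ with constants depending only on $L$. Telescoping and $\mu P=\mu$ give
$$\mu(A)-\mu_0(A)=\sum_{j\ge0}\mu\big((P-P_0)P_0^jA\big). \tag{8}$$
The operator $P-P_0$ vanishes on constants, so Lemma 1 implies
$$|\mu(A)-\mu_0(A)|\le C\eta\|A\|_V. \tag{9}$$

*Step 2: expansion of the drift.* Put $M=m(y+Z)$, $M'=m(y+Z')$ and $h=h(\delta)$. By (4) and Lemma 1,
$$b=\lambda h\gamma+\mathbf E\Big[Z_1\int_0^M\tilde k(u)\,du\Big]+O(\eta\lambda\gamma).$$
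We have $\tilde F(u)=\mathbf E\,\Phi(\delta+\min(u,M'))$. For $|u|\le\varepsilon$, Taylor's formula gives
$$\tilde k(u)=\lambda h\big[1-\delta u+(\lambda-1)h\,\mathbf E\min(u,M')-\lambda h\,Gm\big]+O(\lambda\eta^2).$$
From $2\min(u,M')=u+M'-|u-M'|$ we get
$$\int_0^M\min(u,M')\,du=\tfrac14M^2+\tfrac12MM'-\tfrac14\Theta(M')-\tfrac14\Theta(M-M').$$
Moreover $\mathbf E[Z_1M^2]=\partial_1G(m^2)$, $\mathbf E[Z_1MM']=\frac12\partial_1(Gm)^2$ and $\mathbf E[Z_1\Theta(M')]=0$. Hence
$$\begin{aligned}b={}&\lambda h\gamma+\lambda h\psi+\alpha_1(\delta)\,\partial_1G(m^2)+\alpha_2(\delta)\,\partial_1(Gm)^2\\&-\tfrac14\lambda(\lambda-1)h^2\,\mathbf E[Z_1\Theta(M-M')]+O(\eta^3+\eta\lambda\gamma),\end{aligned}$$
where $\alpha_1,\alpha_2$ are $O(\lambda^2)$.

In every term except $\lambda h\psi$, (9) lets us replace $\mu$ by $\mu_0$ within the error of (7). The terms with $\alpha_1$ and $\alpha_2$ then vanish, being derivatives of periodic functions. Since $\mathbf E[Z_1\mid\omega\cdot Z]=\omega_1\,\omega\cdot Z$, we have
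$$\big\langle\mathbf E[Z_1\Theta(M-M')]\big\rangle=\varepsilon^2\omega_1J(w).$$
This gives the two main terms of (7). It remains to show that $\lambda\mu(h\otimes\psi)=O(\eta^3+\eta\lambda\gamma)$.

*Step 3: the term linear in $m$.* Let $A_j=K^jh$ and $B_j=G^j\psi=\partial_1G^{j+1}m$. By Lemma 2, the $A_j$ are uniformly bounded and uniformly Lipschitz. Since $\langle\psi\rangle=0$, we have $\mu_0(h\otimes\psi)=0$ and $\|B_j\|_\infty\le C\rho^j\varepsilon$.

Apply (8) to $h\otimes\psi$. Replace $P$ by $\tilde P$ using Lemma 1, then $\mu$ by $\mu_0$ using (9). This gives
$$\mu(h\otimes\psi)=\sum_{j\ge0}\mu_0\big((\tilde P-P_0)(A_j\otimes B_j)\big)+O\big(\varepsilon(\lambda\gamma+\eta^2)\big). \tag{10}$$
By (2),
$$\tilde P(A_j\otimes B_j)=GB_j\int_0^\infty A_j(s)\tilde k(-s)\,ds+\mathbf E\Big[B_j(y+Z)\int_{-M}^0A_j(s)\tilde k(-s)\,ds\Big].$$
For $s\ge\varepsilon$ we have $\tilde F(-s)=F_0(-s)$, and therefore
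$$\tilde k(-s)=k_0(-s)\big(\Phi(\delta)/\tilde F(\infty)\big)^\lambda=k_0(-s)\big(1-\lambda h\,Gm+O(\eta^2)\big).$$
For $|s|\le\varepsilon$, both $\tilde k(-s)$ and $k_0(-s)$ equal $\lambda h+O(\lambda\eta)$. It follows that
$$(\tilde P-P_0)(A_j\otimes B_j)=\lambda h\big[A_j(0)\,G(mB_j)-(KA_j)(Gm)(GB_j)\big]+O(\eta^2\rho^j\varepsilon).$$
On periodic functions, $G$ is symmetric and $\partial_1G^i$ is antisymmetric. Hence
$$\langle G(mB_j)\rangle=\langle m\,\partial_1G^{j+1}m\rangle=0,\qquad\langle(Gm)(GB_j)\rangle=\langle m\,\partial_1G^{j+3}m\rangle=0 .$$
The sum in (10) is thus $O(\varepsilon\eta^2)$. Multiplying by $\lambda$ finishes the proof. ∎

Symmetric profiles such as the sine have $J=0$. Two harmonics suffice to make $J$ positive.

**Lemma 6.** *The profile $w_*(r)=(4\sin r+\sin2r)/5$ satisfies $J(w_*)>0$.*

*Proof.* By homogeneity we may consider $w(r)=\sin r+\frac14\sin2r$. Let $\Gamma(s)$ be the average over $r$ of $\Theta(w(r+s/2)-w(r-s/2))$. With $\zeta=\xi-\xi'\sim\mathcal N(0,2)$, we have $J(w)=\frac12\mathbf E[\zeta\Gamma(\zeta)]$.

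The argument of $\Theta$ is $a+a'$, where $a=2\sin(s/2)\cos r$ and $a'=\frac12\sin s\cos2r$. We use
$$\big|\Theta(a+a')-\Theta(a)-2|a|a'\big|\le a'^2,\qquad\langle\Theta(a)\rangle=0,\qquad\langle|\cos r|\cos2r\rangle=\tfrac2{3\pi}.$$
They give $\big|\Gamma(s)-\frac4{3\pi}|\sin(s/2)|\sin s\big|\le\frac18$.

Write $|\sin(s/2)|\sin s=\sum_{j\ge1}\beta_j\sin js$. Direct integration gives $\beta_1=32/(15\pi)$, and Parseval's identity gives $|\beta_j|\le1$. As $\mathbf E[\zeta\sin j\zeta]=2je^{-j^2}$ and $\mathbf E|\zeta|=2/\sqrt\pi$,
$$J(w)\ge\frac2{3\pi}\Big(\frac{64}{15\pi e}-\sum_{j\ge2}2je^{-j^2}\Big)-\frac1{8\sqrt\pi}>\frac2{3\pi}(0.499-0.075)-0.071>0.\qquad∎$$

**Theorem 2.** *Let $D$ be the set (6) with $w=w_*$, where $\omega=1$ if $n=2$ and $\omega=(1,1,0,\dots,0)/\sqrt2$ if $n\ge3$. There is an absolute constant $c_1>0$ such that, if $\lambda\varepsilon\le c_1$ and $\gamma\le c_1\lambda\varepsilon^2$, then from every $X_0\in D$*
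$$\lim_{t\to\infty}f(X_t)/t\le-c_1\gamma(\lambda\varepsilon)^2\quad\text{almost surely.}$$
*In particular, if $\lambda\gamma\le c_1^3$, the ES regresses for $\varepsilon=\sqrt{\gamma/(c_1\lambda)}$. For $n\ge3$, every feasible point lies on a feasible line along which $f$ is strictly increasing.*

*Proof.* For $c_1\le1$ the hypotheses give $\lambda\gamma\le c_1(\lambda\varepsilon)^2$ and $\eta\le2\lambda\varepsilon\le2c_1$. By (7) and Lemmas 2 and 6,
$$v/\gamma\le(Cc_1-c)(\lambda\varepsilon)^2 .$$
It suffices to take $c_1$ small. The stated value of $\varepsilon$ satisfies both hypotheses when $\lambda\gamma\le c_1^3$. For $n\ge3$, the set $D$ is invariant under translations along $(\gamma,1,-1,0,\dots,0)$, and $f$ increases in this direction. ∎

Theorems 1 and 2 show that, for $\lambda\gamma\le c_1^3$, the largest deviation that is always tolerated lies between $c_0\sqrt{\gamma/\lambda}$ and $c_1^{-1/2}\sqrt{\gamma/\lambda}$.

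For a given profile, (7) also locates the transition exactly. Fix $\lambda$, $w$ and $\omega$ with $\omega_1J(w)>0$, and let $\gamma=\beta\varepsilon^2$ with $\beta>0$ fixed. For all small enough $\varepsilon$, the ES progresses if $\beta>\beta_c$ and regresses if $\beta<\beta_c$, where
$$\beta_c=\frac{(\lambda-1)\,\pi(h^2)}{4\,\pi(h)}\,\omega_1J(w).$$

**Corollary 1.** *For all $n\ge2$ and $\lambda_0\ge2$, there is a problem with one analytic constraint on which the ES progresses for every $2\le\lambda\le\lambda_0$ and regresses for some larger $\lambda$.*

*Proof.* Take an integer $\lambda_1>\max\{\lambda_0,\lambda_0/(c_0^2c_1)\}$. Use the set of Theorem 2 with $\varepsilon=c_1/\lambda_1$ and $\gamma=\lambda_0\varepsilon^2/c_0^2$. Theorem 1 applies to every $\lambda\le\lambda_0$, and Theorem 2 applies to $\lambda_1$. ∎

## VI. Arbitrary angle case

Theorem 2 requires a small angle. At other angles we use a different asymmetry. One offspring is enough to cross an infeasible gap upwards, while a long downward move requires all offspring to be low.

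**Theorem 3.** *For all $n\ge2$, $\lambda\ge2$ and $\theta\in(0,\pi/2)$, there are $\varepsilon<\infty$ and a closed, disconnected $\varepsilon$-flat set on which the ES regresses.*

*Proof.* We treat $n=2$. For larger $n$, take the product with $\mathbb R^{n-2}$. Constants in this proof depend only on $\theta$ and $\lambda$.

*Construction.* Let $\theta'=(\theta+\pi/2)/2$ and $a=\sin(\theta'-\theta)$. In the coordinates $(x_1,y)$ put
$$\tau=(\sin\theta,\cos\theta),\quad\nu=(-\cos\theta,\sin\theta),\quad\tau'=(\sin\theta',\cos\theta'),\quad\nu'=(-\cos\theta',\sin\theta').$$
Then $\tau\cdot\nu'=a=-\tau'\cdot\nu$, and $D_0=\{g\ge0\}$ with $g(x)=x\cdot\nu$.

We will choose a large integer $\ell$ and then a large $R$. Below, $o(1)$ refers to $R\to\infty$ with $\ell$ fixed. For $j\in\mathbb Z$ let $o_j=j\ell\tau-R\nu$. The *slat* $I_j$ is the set of points within distance $1$ of the segment $[o_j,o_j+\ell\tau']$. Its *base* is the unit disc around $o_j$. Set
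$$D=D_0\cup\bigcup_jI_j .$$
These pieces are disjoint, and $D$ is $\varepsilon$-flat for $\varepsilon=(R+\ell+1)/\cos\theta$.

*One-step bounds.* Every feasible point lies in a feasible unit disc, so a draw is feasible with probability at least $c$. The selected step $N$ therefore has a density at $p\in\mathbb R^2$ at most
$$C\varphi(p)\Phi(p_1)\le Ce^{-Q(p)/2},\qquad Q(p)=\|p\|^2+\min(p_1,0)^2 .$$
Let $e\in\{\nu,\nu'\}$. Since $e_1<0$, we have $Q(p)>\max(p\cdot e,0)^2$ on the unit circle. By compactness and homogeneity, $Q(p)\ge(1+2\kappa)\max(p\cdot e,0)^2$ for some $\kappa>0$. Hence, for $r\ge0$,
$$\mathbf E\big[(1+\|N\|)\mathbf 1_{N\cdot e\ge r}\big]\le Ce^{-(1+\kappa)r^2/2}. \tag{11}$$

Now take a feasible unit disc whose centre is within distance $r$ of the parent and higher than it by more than $3$. The ES moves there if the first offspring falls in that disc and the others fall in the parent's disc. This has probability at least
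$$c\,e^{-(r+1)^2/2}. \tag{12}$$
Also, a feasible unit disc with centre within distance $2$ of the parent receives all offspring with probability at least a constant $p_*>0$.

We will use the following consequence of the martingale LLN, applied along residue classes modulo $i$. Suppose a set $A'$ is reached in exactly $i$ steps with probability at least $p$ from each point of $A$. Then almost surely, up to time $t$, the number of visits to $A'$ is at least $p$ times the number of visits to $A$, minus a term sublinear in $t$.

*The half-plane is rarely visited.* As in Proposition 2, there is a level $g_*$, independent of $\ell$ and $R$, above which the mean increment of $g^+=\max(g,0)$ is at most $-c$.

From the strip $\{0\le g\le g_*\}$, (12) shows that the ES enters a slat with probability at least $ce^{-(R+g_*+\ell+1)^2/2}$. From a slat, (11) shows that it returns to $D_0$ with probability at most $Ce^{-(1+\kappa)(R-1)^2/2}$. Entries and returns alternate. The upper frequency of visits to the strip is therefore at most the ratio of the second bound to the first, which is $o(1)$.

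The mean increment of $g^+$ is at most $C$ on the strip, and is $o(1)$ on the slats by (11). As $g^+\ge0$, the martingale LLN shows that $\{g>g_*\}$ also has upper frequency $o(1)$.

So the slats have lower frequency $1-o(1)$. From any point of a slat, its base is reached in exactly $\ell$ steps with probability at least $p_*^\ell$. For large $R$, the bases thus have lower frequency at least $p_*^\ell/2$.

*Direction of motion.* Define $\Psi=j\ell$ on $I_j$ and $\Psi(x)=x\cdot\tau$ on $D_0$. Then $|\Psi(x)-x\cdot\tau|\le\ell+1$ on $D$. Steps that start or end in $D_0$ contribute $o(1)$ to the time average of the mean increments of $\Psi$.

A jump from $I_j$ to $I_{j+i}$ with $i\ge1$ requires $N\cdot\nu'\ge ia\ell-2$. It increases $\Psi$ by at most $(\|N\|+2)/a$, so (11) bounds the contribution of these jumps.

In the other direction, the point $o_j-a\ell\nu'=o_{j-1}+\ell(\tau\cdot\tau')\tau'$ lies on the axis of $I_{j-1}$. It is higher than $o_j$ by $a\ell\cos\theta'$, which exceeds $4$ for large $\ell$. So (12) applies from the base of $I_j$ with $r=a\ell+1$. The martingale LLN gives, almost surely,
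$$\limsup_{t\to\infty}\frac{\Psi(X_t)}t\le Ce^{-(1+\kappa)(a\ell-2)^2/2}-c\,p_*^\ell e^{-(a\ell+2)^2/2}+o(1).$$
The right side is negative once $\ell$ and then $R$ are large enough. Finally, $f(x)=(x\cdot\tau)\sin\theta-g(x)\cos\theta$, and $g$ is bounded below on $D$. Hence the ES regresses. ∎

## VII. Discussion

The divergence theorem of [2] extends from the half-space to all feasible sets within $c_0\sqrt{\tan\theta/\lambda}$ step-sizes of it. For small $\lambda\tan\theta$, this tolerance can be improved only by an absolute factor. Assuming an analytic constraint does not change this, nor, from dimension three on, does excluding local optima. For fixed $\lambda$ and $\theta\to0$, the corrugation of Theorem 2 tends to zero together with each of its derivatives.

The proof of Proposition 3 identifies the cause. Every second order term that is polynomial in the profile averages to zero. Only $\Theta(M-M')$ survives, and it comes from comparing two offspring that both lie in the thin layer around the hyperplane. Its factor $\lambda(\lambda-1)$ counts pairs of offspring, while the useful drift is only of order $\lambda$. This explains why a larger population can turn progress into regress.

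Three limitations remain. We have not optimized the constants $c_0$ and $c_1$. When $\lambda\tan\theta$ is not small, we know that the tolerance is finite and at least $\frac12\tan\theta$, but we have not determined its order. Finally, all our results assume a constant step-size, and we make no claim about adaptive strategies.

## Appendix

*Proof of Lemma 1.* For fixed $z$ and $u$, the map
$$r\mapsto\int_{r-u}^\infty\mathbf 1_S(s,y+z)\,\varphi(\delta+r-s)\,ds$$
is Lipschitz with constant $\|\varphi\|_\infty+\|\varphi'\|_1$. Hence $\|F-\tilde F\|_\infty\le C\gamma$. Flatness gives $\|\tilde F-F_0\|_\infty\le C\varepsilon$. Since $\Phi(\delta)\ge\Phi(-1)$, both $F(\infty)$ and $\tilde F(\infty)$ equal $\Phi(\delta)(1+O(\eta/\lambda))$. For $\eta_0$ small they are bounded below.

Write $k(u)=\varphi(\delta+u)\chi(u)$, where $\chi=\lambda U^{\lambda-1}/F(\infty)$ and $U=F/F(\infty)$. Define $\tilde U$ and $U_0$ in the same way. As $0\le F'(u)\le\varphi(\delta+u)$, the function $\chi$ is nondecreasing, bounded by $C\lambda$ and $C\lambda^2$-Lipschitz. This proves the first assertion for $k$. The same argument applies to $\tilde k$ and $k_0$.

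Next, $F(u)$ and $\tilde F(u)$ are at most $\Phi(\delta+u)$, and $U_0=1$ on $[0,\infty)$. So $U$ and $\tilde U$ are at most $(1+C\eta/\lambda)U_0$. Put
$$\hat k(u)=\lambda\varphi(\delta+u)U_0(u)^{\lambda-2}\le\lambda .$$
The mean value theorem gives
$$|k-\tilde k|\le C\lambda\gamma\,\hat k,\qquad|\tilde k-k_0|\le C\lambda\varepsilon\,\hat k, \tag{13}$$
which implies the two uniform bounds.

On $s\ge0$, the function $\hat k(-s)$ is at most twice the density of the minimum of $\lambda-1$ independent $\mathcal N(\delta,1)$ variables conditioned to be nonnegative. Bounding this minimum by one of the variables, and using $\lambda\varepsilon\le1$, we obtain
$$\int_{-\varepsilon}^\infty\hat k(-s)e^s\,ds\le CV(\delta). \tag{14}$$
The indicators in $\tilde P$ and $P_0$ differ only for $|s|\le\varepsilon$, where the densities are at most $C\lambda$. With (13) and (14), this proves the bound on $\tilde P-P_0$.

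For $P-\tilde P$ we must also control the shift by $\gamma Z_1$ in (2). Since $\chi\le C\lambda$ and $\int\chi'\le C\lambda$,
$$\int|k'(u)|e^{-u}du\le C\lambda\Big(\int|\varphi'(\delta+u)|e^{-u}du+\sup_u\varphi(\delta+u)e^{-u}\Big)\le C\lambda V(\delta).$$
Consequently, for every real $r$,
$$\int|k(r-s)-k(-s)|e^s\,ds\le C\lambda|r|e^{|r|}V(\delta).$$
Take $r=\gamma Z_1$ and average, using $\gamma\le1$. The result is at most $C\lambda\gamma V(\delta)$. Together with (13) and (14), this proves the bound on $P-\tilde P$. ∎
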